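# A Privacy–Accuracy Trichotomy for Distributed Computation over Public-Private Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which computations a multi-agent system can carry out with no trade-off between accuracy and differential privacy, and the size of the trade-off for the others. The agents have a public network, read by an eavesdropper, and a private network that may be disconnected. Since the result is public, we protect changes of size $\mu$ in the data that leave the result unchanged.

Fix any real-analytic task, any private network, and any sufficiently small budget $(\epsilon,\delta)$ with $\delta>0$. We prove that, near a generic input, the least error over all interactive protocols obeys one of three laws as $\mu\to0$. It is zero, or $\exp(-\Theta(\mu^{-\theta}))$ for a rational $\theta\ge2$, or $\Theta(\mu^2)$. The law and the exponent are determined by derivatives of the task. Every task in the first two classes is locally a system of network equations, and a noisy Newton–Jacobi solver attains the optimal law.

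Averaging is in the first class. On a disconnected private network, square linear systems and quadratic optimization are in the second class with $\theta=2$, and inner products between components are in the third. Every integer $\theta\ge2$ occurs.

## 1 Introduction

Distributed algorithms let a group of agents compute a quantity that depends on all of their data. The messages that drive the computation can also disclose those data to an eavesdropper. Random perturbation limits the disclosure in the sense of differential privacy, but it normally leaves an error in the result [2,3].

Wang, Liu, Manchester and Shi [1] proposed to remove this trade-off by adding a sparse, possibly disconnected, network of secure links. They studied average consensus, network linear equations and convex optimization. For averaging, noise that cancels within each private component hides the individual values and leaves the result intact. Their proposal raises a general question. For which tasks and which private networks can the trade-off be removed, and how large is it otherwise?

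Two datasets with different results cannot be indistinguishable once the result is published with sufficient accuracy. The question therefore concerns changes of the data that preserve the result, as in the averaging theorem of [1]. We answer it locally, at generic inputs, for all real-analytic tasks.

### 1.1 Contributions

Fix a small privacy budget, and let $\nu^*(\mu)$ be the least error of a protocol that protects result-preserving changes of size $\mu$. The following results are established.

- A condition on mixed second derivatives divides tasks into *curved* and *flat* ones. Curved tasks have $\nu^*(\mu)=\Theta(\mu^2)$, attained in two rounds (Theorem 1).
- A flat task is locally a system of network equations. Rotating those equations about their solution defines an exponent $\theta\in[2,\infty]$. If $\theta=\infty$, the task can be computed exactly for all small $\mu$. Otherwise $\nu^*(\mu)=\exp(-\Theta(\mu^{-\theta}))$ (Theorem 2).
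- These cases cover an open dense set of inputs, so no other law occurs generically (Theorem 3).

The lower bounds allow arbitrary real messages and unlimited interaction. Their main ingredient is a potential function that charges privacy loss for every scale at which the eavesdropper's posterior becomes concentrated.

### 1.2 Related Work

Privacy and accuracy have mostly been compared one task at a time. Huang, Mitra and Vaidya [2] use geometrically decaying noise for optimization, a device that we also use. Nozari, Tallapragada and Cortés [3] prove an impossibility result for a class of message-perturbing algorithms. Wang and Nedić [4] obtain exact convergence under a restricted adjacency relation. Liu, Wu, Manchester and Shi [5] show that two standard linear-equation solvers reveal the equations. Protecting only result-preserving changes is the idea of output-constrained differential privacy [6]; see [7] for affine constraints.

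Our conclusions differ from Theorems 3 and 4 of [1], which assert arbitrary accuracy and privacy for linear equations and optimization. The privacy calculation there needs the change in the data to lie in the range of the noise matrix. This condition is part of the adjacency relation for averaging, but not for the other two tasks. Section 5 shows that, on a disconnected private network, no protocol achieves both guarantees for those tasks, even if only pairs with the same solution are protected.

The closest classification results concern finite functions. Kushilevitz [8] characterized perfectly private two-party computation, and [9,10] extended the characterization to statistical privacy. Those results have no notion of numerical precision. Mixed second derivatives appear in the communication bounds of Abelson [11] and in the theory of economic mechanisms [12]. We use the Hellinger cut-and-paste identity of [13] and an inequality of Bochi [14] for the joint spectral radius.

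**Notation.** Norms are Euclidean norms and their operator norms. For probability laws, $\mathrm{TV}$ is total variation and $\mathsf D(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The symbol $\gamma$ denotes a fresh noise vector whose coordinates are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Unless stated otherwise, positive constants $c,C$ may depend on the task, the base point and $\delta$. They never depend on $\mu$, on the accuracy or on the protocol.

## 2 Problem Definition

### 2.1 Computation Tasks

Each of $n$ agents holds a vector of real data. Together the data form a point $x$ in an open set $\Omega\subset\mathbb R^d$. A *task* is a real-analytic map $F:\Omega\to\mathbb R^m$, and the agents wish to publish $F(x)$.

### 2.2 Public-Private Networks and Protocols

**Standing Assumption.** The public graph $\mathrm G$ is connected, and the eavesdropper reads every message on it. Messages on the private graph $\mathrm G_{\rm p}$ are secure. The graph $\mathrm G_{\rm p}$ has $q$ connected components, and distinct components share no secret randomness.

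Agents in one component can pool their data, and any public message can be forwarded to everyone. We therefore treat the components as $q$ *parties*. We write $x=(x_1,\dots,x_q)$, where the *block* $x_k$ is the data of party $k$.

A *protocol* produces a finite or infinite sequence of public messages with values in standard Borel spaces. The public history determines the next speaker. The law of its message is a measurable function of that history and of its block. This covers private memory and private randomness, by conditioning on the block and the history.

Let $P_x$ be the law of the public transcript. The output $\widehat F$ is a measurable function of the transcript.

### 2.3 Privacy and Accuracy

The inputs range over a *box* $\mathcal X\subset\Omega$, meaning a product of closed balls centered at the blocks of a point $x^\circ$.

**Definition 1.** Inputs $x,x'\in\mathcal X$ are *$\mu$-adjacent* if they differ in one block, $\|x-x'\|\le\mu$, and $F(x)=F(x')$.

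**Definition 2.** A protocol is *$(\epsilon,\delta)$-differentially private under $\mu$-adjacency* if
$$P_x(E)\le e^\epsilon P_{x'}(E)+\delta$$
for every event $E$ and all $\mu$-adjacent $x,x'$. It is *$\nu$-accurate* if $P_x(\|\widehat F-F(x)\|\le\nu)\ge2/3$ for every $x\in\mathcal X$.

For fixed $(\epsilon,\delta)$, let $\nu^*(\mu)$ be the infimum of the $\nu$ for which some protocol has both properties. This function is nondecreasing in $\mu$.

## 3 Curved Tasks

### 3.1 Flat and Curved Points

Write $F_k=\partial F/\partial x_k$. A point is *regular* if each $F_k$ has constant rank near it. The directions protected for party $k$ form $\ker F_k$. Consider the condition
$$D^2F(x)[u,v]=0\quad\text{for all }k\ne j,\ u\in\ker F_k(x),\ v\in\ker F_j(x),\tag{1}$$
where $u$ and $v$ are placed in blocks $k$ and $j$.

**Definition 3.** A regular point is *curved* if (1) fails there. It is *flat* if (1) holds throughout a neighborhood of it.

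At a curved point, two changes that separately preserve the result can alter it when made together.

### 3.2 Distributed Computing Protocol

> **Algorithm 1: Two-Round Linearization**
>
> 1. Each party publishes $\tilde x_k=x_k+(4\mu/\delta)\gamma$.
> 2. Each party publishes $y_k=F_k(\tilde x)(x_k-\tilde x_k)+C_1\mu^2\gamma$, where $C_1$ is a sufficiently large constant.
>
> **Output:** $F(\tilde x)+\sum_ky_k$.

After Step 1 we have $\|\tilde x-x\|\le\mu'$, where $\mu':=4\sqrt d\,\mu/\delta$.

### 3.3 Computation Accuracy and Differential Privacy

**Theorem 1.** *Let $x^\circ$ be curved, let $\mathcal X$ be a sufficiently small box about it, and let $0<\delta<1$. For all sufficiently small $\mu$:*

*(i) Algorithm 1 is $(0,\delta)$-differentially private under $\mu$-adjacency, and its error is at most $C\mu^2$ with probability one.*

*(ii) If $\epsilon+\delta<1/36$, then $\nu^*(\mu)\ge c\mu^2$.*

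## 4 Flat Tasks

### 4.1 Reduction to Network Equations

**Lemma 1.** *A point is flat if and only if the task has the following form near it. The coordinates of each block split as $x_k=(a_k,s_k)$, where $a_k\in\mathbb R^{p_k}$ and $\partial F/\partial a_k$ is injective. With $p=\sum_kp_k$, there are analytic maps $A_k$ and $\widetilde F$ such that the system*
$$A_k(z,s_k)=a_k,\qquad k=1,\dots,q,\tag{2}$$
*has a locally unique solution $z\in\mathbb R^p$, the matrix $M=\partial A/\partial z$ is invertible, and $F(x)=\widetilde F(z)$.*

*In this form, two nearby inputs that differ in one block have the same result if and only if they have the same $z$.*

Thus party $k$ holds $p_k$ equations in a common unknown $z$. It wishes to hide the parameter $s_k$, which specifies how its equations pass through the solution. We use $(z,s)$ as local coordinates for $x$. If $p=0$ the task is locally constant, so we assume $p\ge1$.

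### 4.2 Shears and the Accuracy Exponent

Let $M_k(z,s_k)$ be the $k$th block row of $M$. For a small increment $\sigma$ of $s_k$, write
$$M_k(z,s_k+\sigma)M(z,s)^{-1}=(N_1,\dots,N_q),\qquad S_{kj}(x;\sigma):=N_k^{-1}N_j\quad(j\ne k).\tag{3}$$
In the variables $y=M\,dz$, the linearized equations of party $k$ originally measure $y_k$. After the increment they measure $y_k+\sum_{j\ne k}S_{kj}y_j$. We call the matrices $S_{kj}$ *shears*. They vanish at $\sigma=0$, and they generalize the rotation of a linear equation considered in [1].

A *cycle* is a sequence of parties $k_1,\dots,k_r$ with $k_l\ne k_{l+1}$, where $k_{r+1}=k_1$. A party may appear more than once. The trace of the cycle is
$$\tau(x;\sigma_1,\dots,\sigma_r)=\operatorname{tr}\big(S_{k_1k_2}(x;\sigma_1)\cdots S_{k_rk_1}(x;\sigma_r)\big).$$
Let $\operatorname{ord}_x\tau$ be the lowest total degree in its Taylor series in the increments, or $\infty$ if that series is zero.

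**Definition 4.** The *accuracy exponent* is
$$\theta(x)=\inf_{\text{cycles}}\frac{2\operatorname{ord}_x\tau}{r}\in[2,\infty].$$
When $q=1$ there are no cycles, and $\theta=\infty$.

**Lemma 2.** *There are $\ell$ and $C$, depending only on $p$, with the following property. Consider any family of maps $S_{kj}:\mathbb R^{p_j}\to\mathbb R^{p_k}$, $j\ne k$, of norm at most one, with any number of maps for each pair. Let $0<\lambda\le1$. Suppose every product around a cycle of length $r\le\ell$ has trace at most $\lambda^r$ in absolute value. Then there is a symmetric matrix $B=\operatorname{diag}(B_1,\dots,B_q)$ such that, throughout the family,*
$$I\preceq B\preceq\lambda^{-p}I,\qquad\|B_kS_{kj}B_j^{-1}\|\le C\lambda.\tag{4}$$

**Lemma 3.** *Cycles of length at most $\ell$ suffice in Definition 4. In particular, $\theta$ is rational or infinite. It is locally constant on an open dense set. Near a point of that set, for small $t$ and every cycle of length $r\le\ell$,*
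$$|\tau(x;\sigma_1,\dots,\sigma_r)|\le(C_2t^{\theta/2})^r\quad\text{whenever all }\|\sigma_l\|\le t,\tag{5}$$
*where $C_2$ is a constant and $t^\infty=0$.*

### 4.3 Distributed Computing Protocol

The protocol applies Newton's method to (2). Each linearized system is solved by a noisy Jacobi iteration, with the noise shaped by Lemma 2. Set
$$\varrho=C_2(\mu')^{\theta/2},\qquad\omega_0=\sqrt\mu,\qquad\omega_{i+1}=\omega_i^{3/2}.$$

> **Algorithm 2: Noisy Newton–Jacobi Solver**
>
> **Initialize:** Run Step 1 of Algorithm 1. Let $(z^0,\tilde s)$ be the coordinates of $\tilde x$.
>
> **For** $0\le i<I$, with $\omega=\omega_i$, **run**:
>
> 1. Put $\lambda=\max\{\varrho,\omega^{1/(4p+4)}\}$. By a fixed measurable rule, choose $B$ as in Lemma 2 for all shears at $(z^i,\tilde s)$ with $\|\sigma\|\le\mu'$.
> 2. Party $k$ privately evaluates (3) at $(z^i,\tilde s)$ with $\sigma=s_k-\tilde s_k$. It sets $b_k=N_k^{-1}(a_k-A_k(z^i,s_k))$.
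> 3. Put $y(0)=0$, $T=\lceil\log_2(1/\omega)\rceil$ and $\eta_t=2^{-t}\omega^{3/4}$. For $0\le t<T$, party $k$ publishes
> $$y_k(t+1)=b_k-\sum_{j\ne k}S_{kj}y_j(t)+\eta_tB_k^{-1}\gamma.$$
> 4. Put $z^{i+1}=z^i+M(z^i,\tilde s)^{-1}y(T)$.
>
> **Output:** $\widetilde F(z^I)$, or the limit of $\widetilde F(z^i)$ if $I=\infty$.

### 4.4 Computation Accuracy and Differential Privacy

**Theorem 2.** *There is $c_0\in(0,1/36)$, depending only on $d$, with the following property. Let $x^\circ$ be a flat point near which $\theta$ is constant, let $\mathcal X$ be a sufficiently small box about it, and let $0<\delta<1$. For all sufficiently small $\mu$:*

*(i) With a suitable $I$, Algorithm 2 is $(0,\delta)$-differentially private under $\mu$-adjacency. With probability one, its output is exact if $\theta=\infty$, and has error at most $\exp(-c\mu^{-\theta})$ otherwise.*

*(ii) If $\theta<\infty$ and $\epsilon+\delta\le c_0$, then $\nu^*(\mu)\ge\exp(-C\mu^{-\theta})$.*

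The algorithm reaches error $C\omega_i$ in $O(\log(1/\omega_i))$ public rounds, so its convergence is geometric.

Regular points form an open dense set. Among them, the curved points together with the flat points again form an open dense set. Lemma 3 and Theorems 1 and 2 therefore give the main result.

**Theorem 3 (Trichotomy).** *For every real-analytic task and every private network, there is an open dense set of inputs, each having a box about it on which exactly one of the following holds. The alternative, and the value of $\theta$, are the same for all budgets with $\delta>0$ and $\epsilon+\delta\le c_0$.*

1. *Exact computation is possible for all sufficiently small $\mu$.*
2. *$\nu^*(\mu)=\exp(-\Theta(\mu^{-\theta}))$ as $\mu\to0$, for a rational $\theta\ge2$.*
3. *$\nu^*(\mu)=\Theta(\mu^2)$ as $\mu\to0$.*

The lower bounds persist on larger domains. By monotonicity, the error in cases 2 and 3 is positive for every $\mu>0$.

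## 5 Case Studies

Throughout this section $q\ge2$.

### 5.1 Average Consensus

For a linear task, the kernels of the $F_k$ are constant. We may take $A_k(z,s_k)$ to be $z_k$ plus a linear function of $s_k$. All shears then vanish, so $\theta=\infty$. This agrees with the averaging result of [1].

### 5.2 Network Linear Equations

Let party $k$ hold the rows $H_kz=a_k$ of a nonsingular square system, and let $F=z$. This is (2) with $s_k=H_k$ and $M=H$. An increment $\sigma$ adds $\sigma H^{-1}$ to the $k$th block row of the identity. Hence $S_{kj}$ equals the $j$th block of $\sigma H^{-1}$ to first order, and this block is arbitrary.

A cycle of length two therefore has order two, and $\theta=2$ at every nonsingular system. Consequently
$$\nu^*(\mu)=\exp\big(-\Theta(\mu^{-2})\big).$$
When $q=1$, the system can be solved privately and only its solution published. Thus the trade-off can be removed if and only if the private network is connected.

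### 5.3 Distributed Convex Optimization

Let party $k$ hold $f_k(y)=\frac12y^\top Q_ky-a_k^\top y$ with $Q_k\succ0$, and let $F$ be the minimizer of $\sum_kf_k$. The optimality conditions are $Q_ky+w_k=a_k$ with $\sum_kw_k=0$. They have the form (2) with $z=(y,w_1,\dots,w_{q-1})$.

Put $Q=\sum_kQ_k$. The increment $tI$ of $Q_k$ gives $S_{kj}=t(Q+tI)^{-1}$. The trace of a two-cycle has leading term $tt'\operatorname{tr}Q^{-2}$, so again $\theta=2$.

### 5.4 Further Examples

**A curved task.** For $F=x_1^\top x_2$ in dimension at least two, condition (1) says that $x_1^\perp$ and $x_2^\perp$ are orthogonal. This fails whenever $x_1^\top x_2\ne0$, so the optimal error there is $\Theta(\mu^2)$.

**An exact task with nonzero shears.** Two parties hold parabolas $w=a_{k,0}+a_{k,1}u+s_ku^2$. They publish a crossing point $(u,w)$ and the slopes $v_1\ne v_2$ there. Take $z=(u,w,v_1,v_2)$ and
$$A_k=(w-v_ku+s_ku^2,\ v_k-2s_ku).$$
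The kernel of $M_k$ is given by $dw=v_k\,du$ and $dv_k=2s_k\,du$. In the variables $dz$, the shear $S_{kj}$ therefore takes values along $\partial/\partial v_k$ and annihilates $\partial/\partial v_j$. Every product of two shears is zero, so $\theta=\infty$.

**Every integer exponent.** Fix an integer $h\ge2$. Let $b(s)=(1,s,\dots,s^{h-1})^\top$, and let $c(s)$ be the coefficient vector of $t\mapsto(t-s)^{h-1}$. Put $U(s)=b(s)c(s)^\top$, so that $U(s)^2=0$. Two parties publish the solution $u,w\in\mathbb R^h$ of
$$w+s_1u=a_1,\qquad u+U(s_2)w=a_2.$$
With $U=U(s_2)$ and $U'=U(s_2+\sigma')$, formula (3) gives
$$S_{12}=\sigma(I+\sigma U)(I+s_1U),\qquad S_{21}=(I-s_1U)(U'-U).$$
Thus $S_{12}S_{21}=\sigma(I+\sigma U)(U'-U)$.

Since $c(s)^\top b(s')=(s'-s)^{h-1}$, the trace of a product of $L$ matrices $U(\cdot)$ is homogeneous of degree $L(h-1)$ in the increments. A cycle of length $2i$ therefore has order at least $ih$. Equality holds for $i=2$, because $\operatorname{tr}(U'-U)^2=\pm2(\sigma')^{2h-2}$. Hence $\theta=h$.

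## 6 Conclusions

At generic inputs, every real-analytic task on a public-private network has one of three privacy–accuracy laws. Network equations are the local model for every task that beats the quadratic law, and the cyclic products of their shears determine how many digits can be computed privately.

The results keep the budget fixed, and the lower bounds require it to be small. The optimal dependence on $\epsilon$, $\delta$ and the dimension remains open, as do singular inputs and curious agents inside a private component.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Recall that $\mathrm{TV}^2\le\mathsf D\le2\,\mathrm{TV}$, that $\sqrt{\mathsf D}$ is a metric, and that processing increases neither distance. Differential privacy implies $\mathrm{TV}(P_x,P_{x'})\le\epsilon+\delta$ for adjacent inputs. Conversely, $\mathsf D(P_x,P_{x'})\le\delta^2$ for all adjacent inputs implies $(0,\delta)$-privacy.

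The derivative of the square root of the noise density has squared $L^2$ norm $\pi^2/4$. Since $\mathsf D$ is subadditive over independent coordinates,
$$\mathsf D(\gamma+u,\gamma+u')\le3\|u-u'\|^2.\tag{6}$$

Let $P,P'$ be transcript laws. On the first $t$ messages, let $L_t$ be the density, with respect to $P$, of the absolutely continuous part of $P'$. Let $D_t$ be the distance $\mathsf D$ between the two conditional laws of the next message. Then $\mathbb E_P\sqrt{L_{t+1}}=\mathbb E_P[\sqrt{L_t}(1-D_t/2)]$, so
$$\mathsf D(P,P')=\sum_t\mathbb E_P\big[\sqrt{L_t}\,D_t\big].\tag{7}$$
For infinite transcripts this follows by taking limits. Since $\mathbb E_P\sqrt{L_t}\le1$, an upper bound only requires bounds on $D_t$ at histories possible under both laws.

Stop the transcript when $L_t$ first falls below $1/4$. At that time $(1-\sqrt{L_t})^2\ge1/4$, so data processing gives
$$P\big(\inf_tL_t<1/4\big)\le4\,\mathsf D(P,P').\tag{8}$$

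### A.2 Proof of statement (i)

The accuracy follows from Taylor's formula and $\|\tilde x-x\|\le\mu'$. By (6), the first message contributes at most $\delta^2/4$ to (7).

If $x,x'$ are adjacent in block $k$, then
$$\int_0^1F_k\big(x'+t(x-x')\big)(x_k-x_k')\,dt=0.$$
Hence $\|F_k(\tilde x)(x_k-x_k')\|\le C(\mu'+\mu)\mu$. For large $C_1$, the second message also contributes at most $\delta^2/4$. ∎

### A.3 Proof of statement (ii)

Choose $u,v$ violating (1) at $x^{00}:=x^\circ$. By the constant rank theorem, they are the velocities of curves in blocks $k$ and $j$ along which $F$ is constant. Move for time $t=c\mu$ along the first curve, the second, or both. Call the resulting inputs $x^{10},x^{01},x^{11}$.

The first two are $\mu$-adjacent to $x^{00}$. Also
$$F(x^{11})-F(x^{00})=F(x^{11})-F(x^{10})-F(x^{01})+F(x^{00})=t^2\big(D^2F[u,v]+o(1)\big).$$

The density of a finite transcript is a product of factors, each depending on one block. The four densities therefore satisfy $p_{00}p_{11}=p_{10}p_{01}$. As in [13], passing to the limit if necessary,
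$$\mathsf D(P_{x^{00}},P_{x^{11}})=\mathsf D(P_{x^{10}},P_{x^{01}})\le4(\epsilon+\delta)<1/9.$$
Thus $\mathrm{TV}(P_{x^{00}},P_{x^{11}})<1/3$. If the protocol is $\nu$-accurate, the balls of radius $\nu$ about $F(x^{00})$ and $F(x^{11})$ must meet. This gives $\nu\ge c\mu^2$. ∎

## Appendix B. Proofs of Lemmas 1–3

### B.1 Proof of Lemma 1

Let $x^\circ$ be flat. Choose coordinates $a_k$ corresponding to a column basis of $F_k(x^\circ)$. Near $x^\circ$, the kernel of $F_k$ has an analytic basis
$$\xi_{k,i}=\frac{\partial}{\partial s_{k,i}}+\psi_{k,i}(x)\cdot\frac{\partial}{\partial a_k}.$$

We claim that these vector fields commute. A bracket within block $k$ has only $a_k$ components and annihilates $F$, so it is zero. For $j\ne k$, differentiating $\xi_{j,i'}F=0$ gives
$$D^2F[\xi_{k,i},\xi_{j,i'}]+\frac{\partial F}{\partial a_j}\,(\xi_{k,i}\psi_{j,i'})=0.$$
By (1) and injectivity, $\xi_{k,i}\psi_{j,i'}=0$. The symmetric identity also holds, so this bracket is zero as well.

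Start at $(a,s)=(z,s^\circ)$ and follow the flows for times $s-s^\circ$. Call the endpoint $(A(z,s),s)$. The flows of block $k$ change only $x_k$ and may be applied first. Hence $A_k$ depends only on $z$ and $s_k$. The flows preserve $F$, so we may take $\widetilde F(z)=F(z,s^\circ)$. Since $A(z,s^\circ)=z$, the matrix $M$ is invertible nearby.

Conversely, assume the form (2). Varying $s_k$ at fixed $z$ changes only block $k$ and preserves $F$. Since $\partial F/\partial a_k$ is injective, these variations span $\ker F_k$, and $F_k$ has rank $p_k$. Differentiating $F=\widetilde F(z)$ in $s_k$ and $s_j$ at fixed $z$ gives (1).

For the last assertion, injectivity of $\partial F/\partial a_k$ gives, on a small neighborhood,
$$\|F(x)-F(x')\|\ge c\|a_k-a_k'\|\quad\text{if }x,x'\text{ differ only in }a_k.\tag{9}$$
Let $x,x'$ differ in block $k$ and have the same result. The point with the solution $z$ of $x$ and the parameters $s'$ of $x'$ has that result too. It differs from $x'$ only in $a_k$, so by (9) it equals $x'$. The other direction follows from $F=\widetilde F(z)$. ∎

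### B.2 Proof of Lemma 2

Pad the maps with zeros to obtain a set $\Sigma$ of $p\times p$ matrices. A product has zero trace unless it follows a cycle. Let $\operatorname{sr}$ denote spectral radius, and let
$$\operatorname{jsr}(\Sigma)=\lim_{r\to\infty}\sup_{P\in\Sigma^r}\|P\|^{1/r}.$$
Bochi [14, Theorem B] proves that there are $C,\ell_0$, depending only on $p$, such that every bounded $\Sigma$ satisfies
$$\operatorname{jsr}(\Sigma)\le C\max_{r\le\ell_0}\sup_{P\in\Sigma^r}\operatorname{sr}(P)^{1/r}.$$
Newton's identities give $\operatorname{sr}(P)\le C\max_{i\le p}|\operatorname{tr}P^i|^{1/i}$. With $\ell=p\ell_0$, the hypothesis therefore implies $\operatorname{jsr}(\Sigma)\le C\lambda$.

For any number above the joint spectral radius, there is a norm in which that number bounds all operator norms in $\Sigma$ [15]. Restrict such a norm to each block, and replace it by a Euclidean norm within a factor $\sqrt p$, using John's theorem. We obtain a positive definite block-diagonal matrix $B^0$ with $\|B^0S(B^0)^{-1}\|\le C\lambda$ on $\Sigma$.

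It remains to bound the condition number. Diagonalize each block of $B^0$ orthogonally, and order all the eigenvalues as $w_1\le\dots\le w_p$. Define $B$ by replacing them with
$$b_1=1,\qquad b_{i+1}/b_i=\min\{w_{i+1}/w_i,\ 1/\lambda\}.$$
If $i\ge j$, then $b_i/b_j\le w_i/w_j$. If $i<j$, then either $b_i/b_j=w_i/w_j$ or $b_i/b_j\le\lambda$. As $\|S\|\le1$, every entry of $BSB^{-1}$ is $O(\lambda)$. Finally, $1\le b_i\le\lambda^{-p}$. ∎

### B.3 Proof of Lemma 3

Let $\theta_\ell(x)$ be the minimum over cycles of length at most $\ell$. Suppose it is finite. Apply Lemma 2 to the shears at $x$ with increments at most $t$, taking $\lambda=Ct^{\theta_\ell/2}$. A cycle of any length $r$ then has trace $O(t^{r\theta_\ell/2})$, so $\theta=\theta_\ell$.

If $\theta_\ell=\infty$, the traces of the short cycles vanish by analyticity. Lemma 2 then applies with every $\lambda\in(0,1]$, so all traces vanish.

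The values of $\theta_\ell$ lie in a well-ordered set. Its sublevel sets are open, because a nonzero Taylor coefficient stays nonzero nearby. In any nonempty open set, the points where it is minimal therefore form a nonempty open subset. This proves density.

Where $\theta$ is constant, (5) follows from Taylor's formula with a uniform remainder, or from analyticity if $\theta=\infty$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof of statement (i)

We show by induction that $\|z^i-z\|\le\omega_i$. This holds for $i=0$, because $\|z^0-z\|\le C\mu'$.

In recursion $i$, put $y^*=M(z^i,\tilde s)(z-z^i)$. Taylor's formula gives
$$b_k=y_k^*+\sum_{j\ne k}S_{kj}y_j^*+O(\omega^2).$$
The choice of $\lambda$ gives $\lambda^{-p}\le\lambda\omega^{-1/4}$. Also $\eta_t\ge\omega^{7/4}$ for $t<T$.

Let $e_t=\|B(y(t)-y^*)\|$, and let $\bar y(t+1)$ be the vector $y(t+1)$ without its fresh noise. By (4),
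$$\|B(\bar y(t+1)-y^*)\|\le C\lambda e_t+C\lambda^{-p}\omega^2\le C\lambda(e_t+\eta_t).\tag{10}$$
Thus $e_{t+1}\le C\lambda(e_t+\eta_t)+\sqrt p\,\eta_t$, while $e_0\le C\lambda^{-p}\omega\le C\lambda\eta_0$.

For small $\mu$, the value of $\lambda$ is small in every recursion. Induction on $t$ then gives $e_t\le4\sqrt p\,\eta_t$. Therefore
$$\|z^{i+1}-z\|\le Ce_T\le C\omega^{7/4}\le\omega^{3/2}.$$

Now take adjacent inputs. By Lemma 1 they have the same $z$, and hence the same $y^*$ at any common history. Estimate (10) holds for both. By (6), each inner message of the affected party has $D_t\le C\lambda^2$. The other parties have $D_t=0$. Summing in (7),
$$\mathsf D(P_x,P_{x'})\le\frac{\delta^2}4+C\sum_{i<I}\big(\varrho^2+\omega_i^{1/(2p+2)}\big)\log\frac1{\omega_i}.$$
The terms without $\varrho$ have a sum that tends to zero with $\mu$, even for $I=\infty$.

If $\theta=\infty$, then $\varrho=0$. We take $I=\infty$, and the output is exact.

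Otherwise the remaining terms sum to at most $C\varrho^2\log(1/\omega_I)$. Take the largest $I$ for which this is at most $\delta^2/4$. Since $\log(1/\omega_i)$ grows by a factor $3/2$ in each recursion, $\log(1/\omega_I)\ge c\mu^{-\theta}$. The output error is at most $C\omega_I$. In both cases $\mathsf D\le\delta^2$. ∎

### C.2 Two technical lemmas

Let $\pi$ be the law of a random vector $X$, and let $\pi_v$ be the law of $X-v$. Define
$$K_\pi(v)=\int\frac{2\,d\pi\,d\pi_v}{d\pi+d\pi_v}.$$
Then $1-K_\pi(v)=\frac12\int(d\pi-d\pi_v)^2/(d\pi+d\pi_v)$. Consequently
$$\mathrm{TV}(\pi,\pi_v)^2\le1-K_\pi(v)\le\mathsf D(\pi,\pi_v).\tag{11}$$
The function $K_\pi$ is Borel measurable. It is positive definite, because $2ab/(a+b)=2\int_0^\infty e^{-t/a}e^{-t/b}\,dt$.

**Lemma 4.** *Let $X\sim\pi$, let a message have law $\phi_a$ given $X=a$, and let $\pi^+$ be the posterior after the message. Then*
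$$K_\pi(v)-\mathbb EK_{\pi^+}(v)\le4\int\mathsf D(\phi_a,\phi_{a+v})\,(\pi\wedge\pi_v)(da).$$

*Proof.* Let $Y$ be the message, and put $\mathrm{hm}(a,b)=2ab/(a+b)$. The laws of $(X,Y)$ and $(X-v,Y)$ have the same second marginal. The integral of $\mathrm{hm}$ of their densities is therefore $\mathbb EK_{\pi^+}(v)$.

Disintegrate instead over the first coordinate $a$. Let $\alpha,\alpha'$ be the densities of $\pi,\pi_v$ at $a$, and let $f,f'$ be the densities of $\phi_a,\phi_{a+v}$. We may assume $\alpha,\alpha'>0$. Put $w=\alpha/(\alpha+\alpha')$ and $w'=1-w$. The identity
$$(w'f+wf')(wf+w'f')-ff'=ww'(f-f')^2$$
gives
$$\mathrm{hm}(\alpha,\alpha')-\int\mathrm{hm}(\alpha f,\alpha'f')=2(\alpha+\alpha')(ww')^2\int\frac{(f-f')^2}{wf+w'f'}.$$
Since $wf+w'f'\ge\min(w,w')(f+f')$, this is at most $4\min(\alpha,\alpha')\mathsf D(\phi_a,\phi_{a+v})$. Integrate over $a$. ∎

**Lemma 5.** *Let $K:\mathbb R\to[0,1]$ be Borel and positive definite, with $K(0)=1$. Put $G(\rho)=1-\mathbb EK(V-V')$, where $V,V'$ are independent and uniform on $[0,\rho)$. Then $G(\rho)\le G(2\rho)$. Moreover, for every integer $J\ge1$ and all $|t|\le J\rho$,*
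$$1-K(t)\le4G(\rho)+4J^2\big(G(2\rho)-G(\rho)\big).$$

*Proof.* The kernel $K(a-b)$ defines a translation-invariant semi-inner product on finite signed measures. Positivity follows from the case of finite support by independent sampling. Let $u_i$ be the uniform law on $[i\rho,(i+1)\rho)$. Then $\|u_i\|^2=1-G(\rho)$, and the parallelogram identity gives
$$\|u_i-u_{i+1}\|^2=4\big(G(2\rho)-G(\rho)\big).$$

By symmetry assume $t\ge0$. The point $V+t$ lies in an interval with index $0\le i\le J$. Writing $[a]$ for the point mass at $a$,
$$\sqrt{2(1-K(t))}=\|[V]-[V+t]\|\le\|[V]-u_0\|+J\|u_0-u_1\|+\|u_i-[V+t]\|.$$
Both $V$ and $V+t$ are uniform modulo $\rho$, so the first and last terms each have mean square $G(\rho)$. Take expectations and square. ∎

### C.3 A lower bound for linear shears

**Proposition 1.** *Let the parties hold independent inputs $X_k\in\mathbb R^{p_k}$, each distributed as $\gamma$. Let $P_X$ be the transcript law of a protocol with a bounded number of messages, and fix a cycle $k_1,\dots,k_r$. For each $l$, let $P_X^l$ be the transcript law when party $k_l$ alone changes to a strategy whose input is*
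$$X_{k_l}+\sum_{j\ne k_l}S_j^lX_j.$$
*Assume that:*

- *The product $S^1_{k_2}S^2_{k_3}\cdots S^r_{k_1}$ has spectral radius $\lambda^r$, where $0<\lambda\le1$.*
- *In the unchanged protocol, the transcript measurably determines a set $\mathcal C$ that contains $X$ with probability at least $5/8$. Any two points of $\mathcal C$ that differ in one block are within distance $\Delta>0$.*

*Put $\Lambda=\sum_l\mathbb E\,\mathsf D(P_X,P_X^l)$. Then, with $C_r$ depending only on $r$,*
$$\min\{1,\lambda^2\log(1/\Delta)\}\le C_r(\Lambda+\lambda^2).$$

*Proof.* All posteriors and expectations refer to the unchanged protocol. Each message depends on one input, so every posterior is a product $\pi=\bigotimes_k\pi_k$. Let $L_t^l(X)$ and $D_t^l(X)$ be the quantities in (7) for $P_X$ and $P_X^l$.

*Step 1: the potential.* Take a dominant eigenvector of the cyclic product and propagate it around the cycle. This gives complex vectors $v_l$ in block $k_l$, and a complex number $\beta$, such that
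$$S^l_{k_{l+1}}v_{l+1}=\beta v_l,\qquad|\beta|=\lambda,\qquad v_{r+1}=v_1.$$
Let $\mathcal V$ list the $2r$ real and imaginary parts of these vectors. Scale them by a common factor so that the longest has length one. Write $k(v)$ for the block of $v\in\mathcal V$. Define
$$R(t)=\sum_{v\in\mathcal V}\big(1-K_{\pi_{k(v)}}(tv)\big),\qquad G(\rho)=\mathbb ER(V-V'),$$
with $V,V'$ as in Lemma 5. Set $\kappa=2^{-9}$, $J=\lceil2/\lambda\rceil$, and
$$\Phi(\pi)=\min\Big\{\kappa,\ \min_{i=0,1,\dots}\big[G(2^{-i}/J)+\kappa i/J^2\big]\Big\}.$$
By (6) and (11), the initial value of $\Phi$ is at most $6r\lambda^2$.

Suppose $\Phi<\kappa$. Let $i$ attain the minimum, and put $\rho=2^{-i-1}/J$. Comparing $i$ with $i+1$ gives $G(2\rho)-G(\rho)\le\kappa/J^2$. Also $G(\rho)\le G(2\rho)\le\kappa$. Summing Lemma 5 over $\mathcal V$ yields
$$R(t)\le8\kappa=1/64\qquad\text{for }|t|\le J\rho=2^{-i-1}.\tag{12}$$

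*Step 2: removing small likelihood ratios.* Suppose party $k$ is about to speak after $t$ messages. Call a value $a$ of its input *bad* if, for some $l$ with $k_l=k$,
$$\pi_{-k}\{b:L_t^l(a,b)<1/4\}>1/8.$$
Here $\pi_{-k}$ is the current posterior of the other inputs.

For the analysis only, first reveal whether $X_k$ is bad. If it is, declare an *alarm*, stop, and set $\Phi=\kappa$. The parties ignore these additional bits. Posteriors now condition on them, and remain products.

Given an alarm, some $L_t^l(X)$ is below $1/4$ with probability at least $1/8$. By (8), the total probability of an alarm is at most $32\Lambda$.

For the additional bit, $\mathsf D(\phi_a,\phi_{a'})$ is at most twice the number of bad values among $a,a'$. The integral in Lemma 4 is thus at most $4\pi_k(\text{bad})$, so each $G(\rho)$ rises in expectation by at most $32r\,\pi_k(\text{bad})$. The reset adds at most $\kappa\,\pi_k(\text{bad})$. All the additional bits together therefore raise $\mathbb E\Phi$ by at most $33r\cdot32\Lambda$.

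*Step 3: the cost of a message.* Now let party $k$ speak, with message laws $\phi_a$. Its posterior gives no mass to bad values. If $\Phi=\kappa$, the potential cannot rise. Otherwise choose $\rho$ as in (12). The rise in $\Phi$ is at most the rise in $G(2\rho)$.

Fix $l$ with $k_l=k$, let $v$ be the real or imaginary part of $v_l$, and let $|u|\le2\rho$. Then $uv=S^l_{k_{l+1}}w$, where
$$w=u_1\operatorname{Re}v_{l+1}+u_2\operatorname{Im}v_{l+1},\qquad|u_1|,|u_2|\le2\rho/\lambda\le J\rho.$$
By (11) and (12), translating $\pi_{-k}$ by $w$ changes it by at most $1/4$ in total variation. Let $\pi'$ be the minimum of $\pi_{-k}$ and this translate. It has mass at least $1/2$. Under $\pi'$, the distributions of both $b$ and $b-w$ are bounded above by $\pi_{-k}$.

The inputs $(a,b)$ and $(a+uv,b-w)$ give the same input to the changed strategy $l$. The triangle inequality therefore gives
$$\mathsf D(\phi_a,\phi_{a+uv})\le2D_t^l(a,b)+2D_t^l(a+uv,b-w).$$
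If neither $a$ nor $a+uv$ is bad, both likelihood ratios are at least $1/4$ on a set of $b$ of $\pi'$-mass at least $1/4$. Integrating over that set gives
$$\mathsf D(\phi_a,\phi_{a+uv})\le16\big(\Gamma(a)+\Gamma(a+uv)\big),$$
where
$$\Gamma(a)=\int\sqrt{L_t^l(a,b)}\,D_t^l(a,b)\,\pi_{-k}(db).$$

By Lemma 4, $1-K_{\pi_k}(uv)$ rises in expectation by at most $128\int\Gamma\,d\pi_k$. Average over $u$, and sum over the two parts of $v_l$, over $l$ and over time. By (7), all the messages together raise $\mathbb E\Phi$ by at most $256\Lambda$. With Steps 1 and 2, this gives
$$\mathbb E\Phi_{\rm final}\le C_r(\Lambda+\lambda^2).\tag{13}$$

*Step 4: accuracy forces a large potential.* With probability at least $1/4$, the final conditional probability that $X\in\mathcal C$ is at least $1/2$. On this event, suppose $\Phi<\kappa$. Then no alarm occurred, and $\mathcal C$ is known.

Take a unit vector $v\in\mathcal V$. By Fubini's theorem, $\pi_{k(v)}$ gives mass at least $1/2$ to some section of $\mathcal C$, which has diameter at most $\Delta$. That section and its translates by $2\Delta v$ and $4\Delta v$ are disjoint. One of the translates therefore has mass at most $1/4$.

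By (11), $R(2\Delta)$ or $R(4\Delta)$ is at least $1/16$. Comparing with (12) gives $i>\log_2(1/(8\Delta))$. Hence
$$\mathbb E\Phi_{\rm final}\ge\frac\kappa4\min\Big\{1,\ J^{-2}\log_2\frac1{8\Delta}\Big\}.$$
Since $J\le3/\lambda$, this and (13) prove the proposition. ∎

### C.4 Proof of statement (ii)

Consider a private, $\nu$-accurate protocol. We may assume $\nu>0$, since an exact protocol is $\nu$-accurate for every $\nu$. We restrict the inputs to a neighborhood of size $\nu^{2/3}$ and add noise of size $\nu$. The noise hides the nonlinear terms, while a fixed fraction of the digits remains to be computed.

*Choice of the cycle.* Take a cycle of length $r\le\ell$ attaining $\theta(x^\circ)$. Choose increments $\sigma_l=c\mu\bar\sigma_l$, where the leading homogeneous part of its trace is nonzero at $(\bar\sigma_1,\dots,\bar\sigma_r)$. The trace then has absolute value at least $c\mu^{r\theta/2}$. Write $\lambda^r$ for the spectral radius of the cyclic product.

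By (5) and Lemma 2, $\lambda=\Theta(\mu^{\theta/2})$. The same results give a block-diagonal $B$ with $I\preceq B\preceq\lambda^{-p}I$ such that all the matrices
$$S_j^l:=B_{k_l}S_{k_lj}(x^\circ;\sigma_l)B_j^{-1}$$
have norm $O(\lambda)$. Their cyclic product still has spectral radius $\lambda^r$.

If $\nu>\lambda^{6p+6}$, the claimed bound already holds. We therefore assume $\nu\le\lambda^{6p+6}$, which gives
$$\lambda^{-p}\nu^{1/3}\le\lambda\nu^{1/6}\le\lambda^2.\tag{14}$$

*Adjacent inputs.* For small $y\in\mathbb R^p$, let $x(y)=(a^\circ+y,s^\circ)$, and let $z(y)$ solve (2) for this input. Fix $l$ and write $k=k_l$. Let $x^l(y)$ have the same solution $z(y)$, but parameter $s_k^\circ+\sigma_l$. For a small enough constant in the choice of $\sigma_l$, the inputs $x(y)$ and $x^l(y)$ are $\mu$-adjacent.

Let $N_k$ be given by (3) at $(x^\circ;\sigma_l)$. Block $k$ of $x^l(y)$ is a fixed affine function of
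$$h_l(y)=N_k^{-1}\big(A_k(z(y),s_k^\circ+\sigma_l)-A_k(z(0),s_k^\circ+\sigma_l)\big).$$
By Taylor's formula,
$$h_l(y)=y_k+\sum_{j\ne k}S_{kj}(x^\circ;\sigma_l)y_j+g_l(y),$$
where $\|g_l(y)\|\le C\|y\|^2$ and $\|Dg_l(y)\|\le C\|y\|$.

*The linear experiment.* Give the parties the inputs $X_j$ of Proposition 1. Each party privately draws one noise vector $\gamma_j$ and sets
$$y_j=B_j^{-1}(\nu^{2/3}X_j+\nu\gamma_j).$$
They run the given protocol on $x(y)$. This defines $P_X$.

In alternative $l$, party $k$ receives $X_k'=X_k+\sum_{j\ne k}S_j^lX_j$. It runs the given protocol on the block whose $h_l$-value is $B_k^{-1}(\nu^{2/3}X_k'+\nu\gamma_k)$. This defines $P_X^l$.

Let $\widetilde P_X^l$ be the transcript law on the random input $x^l(y)$. Privacy gives $\mathsf D(P_X,\widetilde P_X^l)\le2(\epsilon+\delta)$. The experiment $\widetilde P_X^l$ is exactly $P_X^l$ with $\gamma_k$ replaced by
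$$\gamma_k+\sum_{j\ne k}S_j^l\gamma_j+\nu^{-1}B_kg_l(y).$$

Condition on the other noise vectors. The middle term is a shift of size $O(\lambda)$, which costs $O(\lambda^2)$ in $\mathsf D$ by (6). The last term and its derivative in $\gamma_k$ are $O(\lambda^{-p}\nu^{1/3})$, which is $O(\lambda^2)$ by (14). The noise density is Lipschitz and is supported on a cube. By change of variables, the last term thus costs $O(\lambda^2)$ in total variation.

Data processing and the triangle inequality now give
$$\mathsf D(P_X,P_X^l)\le4(\epsilon+\delta)+C\lambda^2.\tag{15}$$

*Accuracy.* With probability at least $2/3$, the output is within $C\nu$ of $F(x(\nu^{2/3}B^{-1}X))$. Under the prior on $X$, a function of the infinite transcript is a limit in probability of functions of finite prefixes. After increasing $C$, some prefix of fixed length therefore yields an output $\widehat F'$ with this accuracy and with success probability at least $5/8$. Truncation preserves (15). Put
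$$\mathcal C=\big\{X\in[-1,1]^p:\ \|\widehat F'-F(x(\nu^{2/3}B^{-1}X))\|\le C\nu\big\}.$$
By (9) and (14), its one-block sections have diameter at most $C\lambda^{-p}\nu^{1/3}\le\nu^{1/6}$ for small $\mu$.

Proposition 1 now gives
$$\min\big\{1,\tfrac16\lambda^2\log(1/\nu)\big\}\le4rC_r(\epsilon+\delta)+C\lambda^2.$$
The length $r$ is bounded in terms of $d$. We may therefore choose $c_0$, depending only on $d$, so that the first term on the right is at most $1/2$. For small $\mu$ the right side is then less than one. Hence $\log(1/\nu)\le6\lambda^{-2}\le C\mu^{-\theta}$. ∎
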